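# An Elementary Proof of the Jacobian Condition for Shifted Passivity of Port-Hamiltonian Systems with Strictly Convex Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monshizadeh, Monshizadeh, Ortega and van der Schaft showed that a smooth port-Hamiltonian system on $\mathbb R^n$, with constant input matrix and strictly convex Hamiltonian, is shifted passive if a Jacobian inequality holds in the co-energy variables. Their proof uses the Legendre transform, the convexity of the range of the gradient, and the differential test for monotone maps. We prove the same theorem without any of these, by maximizing one scalar function in the original state coordinates. The argument also works when the inequality holds only on a sublevel set of the shifted Hamiltonian. If the inequality holds everywhere with a uniform margin, the argument gives global asymptotic stability of the forced equilibrium, with strict convexity in place of strong convexity.

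## 1. Introduction

A passive system cannot store more energy than it receives through its ports. Port-Hamiltonian (pH) systems with nonnegative Hamiltonian have this property by construction [1]. When such a system operates at a nonzero constant input, the useful property is passivity between the deviations of the input and output from their steady-state values. This is called *shifted passivity*, and it is not automatic.

For constant system matrices and a convex Hamiltonian, shifted passivity was established in [2], with the Bregman distance [3] to the equilibrium as storage function. Monshizadeh, Monshizadeh, Ortega and van der Schaft [4, Prop. 3] allowed the interconnection and dissipation matrices to depend on the state. They assume a constant input matrix, a strictly convex Hamiltonian $H$, and a pointwise Jacobian inequality. Related results take monotonicity itself as a hypothesis [5, Cor. 3.6], [6], integrate a differential inequality with constant metric along a segment [7, Thm. 2.17], or enforce shifted passivity by feedback [8].

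The simplest earlier proof of the theorem of [4] that we know is the original one. After a power balance, it draws on three outside ingredients:

1. The Legendre transform, to pass to the co-energy variables $s=\nabla H(x)$.
2. The convexity of the range of $\nabla H$.
3. The Jacobian test for monotonicity of a map on a convex set [9].

Our contribution is a proof that needs none of the three. We keep the storage function and the power balance of [4], and show that a violation of the dissipation inequality leads to a contradiction at a single maximum point. Only calculus, the attainment of maxima on compact sets, and the derivative characterizations of convexity are used. Multiplying by a cutoff and examining an interior maximum is a device borrowed from Bernstein-type estimates for elliptic equations [10, Ch. 15]. We have not seen it applied to this problem.

Section 2 sets up the problem. Section 3 contains the proof and its consequences for stability and feedback. Section 4 treats quadratic affine systems, and Section 5 concludes.

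**Notation.** As in [4], $\nabla$ denotes the column gradient of a scalar function and the transposed Jacobian of a vector function. The Hessian of $H$ is $\nabla^2H$, and $\|\cdot\|$ is the Euclidean norm. Smoothness of all data is a standing convention in [4]. Here it is enough that $H$ be $C^2$ and that the system matrices be $C^1$; see also Remark 4.

## 2. Problem Formulation

We study pH systems of the form

$$
\dot x=F(x)\nabla H(x)+Gu,\qquad y=G^\top\nabla H(x),\qquad F(x):=J(x)-R(x), \tag{1}
$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, the matrix $G$ is constant, and $J(x)=-J(x)^\top$. The symmetric matrix $R(x)$ has a constant lower bound $R^*\ge0$:

$$
R(x)\ge R^*,\qquad \forall x\in\mathbb R^n. \tag{2}
$$

Throughout, $(\bar x,\bar u)$ is a fixed steady state. With $\bar s:=\nabla H(\bar x)$, this means

$$
F(\bar x)\bar s+G\bar u=0. \tag{3}
$$

The steady-state output is $\bar y:=G^\top\bar s$.

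**Definition 1.** System (1) is *shifted passive* at $(\bar x,\bar u)$ if some differentiable function $\mathcal H:\mathbb R^n\to\mathbb R_{\ge0}$ satisfies

$$
\dot{\mathcal H}:=\nabla\mathcal H(x)^\top\dot x\le(u-\bar u)^\top(y-\bar y) \tag{4}
$$

for every $x$ and $u$.

## 3. Main Results

We first prove the shifted passivity theorem. The statements on stability and output feedback then follow from the same argument.

### 3.1. Shifted passivity

The two hypotheses are those of [4].

**Assumption 1.** $H$ is strictly convex on $\mathbb R^n$.

Strict convexity gives $(a-b)^\top(\nabla H(a)-\nabla H(b))>0$ for $a\ne b$, so $\nabla H$ is injective. The rule $\mathcal F(\nabla H(x)):=F(x)$ therefore defines a map $\mathcal F$ on $S:=\nabla H(\mathbb R^n)$. It is the same map as in [4, Eq. (4)].

**Assumption 2.** The map $s\mapsto\mathcal F(s)\bar s$ is differentiable, and

$$
\nabla(\mathcal F(s)\bar s)+\nabla(\mathcal F(s)\bar s)^\top-2R^*\le0,\qquad\forall s\in S.
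$$

Let $A(x)$ be the matrix $\nabla(\mathcal F(s)\bar s)$ evaluated at $s=\nabla H(x)$. The chain rule and Assumption 2 give

$$
\nabla\big(F(x)\bar s\big)=\nabla^2H(x)\,A(x),\qquad A(x)+A(x)^\top\le2R^*. \tag{5}
$$

This is the only form in which the proof uses Assumption 2. In particular, it uses no property of the set $S$.

**Proposition 2** ([4, Prop. 3]). *Under Assumptions 1 and 2, system (1) is shifted passive at $(\bar x,\bar u)$, with storage function*

$$
\mathcal H(x):=H(x)-H(\bar x)-\bar s^\top(x-\bar x). \tag{6}
$$

**Proof.** Write $z:=\nabla\mathcal H(x)=\nabla H(x)-\bar s$ and $P:=\nabla^2H(x)\ge0$. We have $\mathcal H(\bar x)=0$, and strict convexity gives $\mathcal H(x)>0$ and $z\neq0$ for $x\ne\bar x$. If $\mu>0$ is the minimum of $\mathcal H$ on the unit sphere around $\bar x$, convexity gives $\mathcal H(x)\ge\mu\|x-\bar x\|$ outside that sphere. Thus the sublevel sets of $\mathcal H$ are compact.

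Put $f(x):=F(x)\bar s+G\bar u-R^*z$, so that $\dot x=f+(F+R^*)z+G(u-\bar u)$. Since $z^\top(F+R^*)z=z^\top(R^*-R)z\le0$ and $G^\top z=y-\bar y$,

$$
\dot{\mathcal H}\le z^\top f+(u-\bar u)^\top(y-\bar y). \tag{7}
$$

It remains to show that $w:=z^\top f/\|z\|$ is nowhere positive. Setting $w(\bar x):=0$ makes $w$ continuous, because $|w|\le\|f\|$ and $f(\bar x)=0$ by (3).

For $x\ne\bar x$, differentiate $\|z\|\,w=z^\top f$, using $\nabla z=P$ and $\nabla f=P(A-R^*)$. This gives

$$
\|z\|\,\nabla w=Pq,\qquad q:=\Big(f-w\frac{z}{\|z\|}\Big)+(A-R^*)z. \tag{8}
$$

The first bracket is orthogonal to $z$, so $z^\top q=z^\top(A-R^*)z\le0$ by (5).

Suppose that $w(x_0)>0$, and choose $c>\mathcal H(x_0)$. On the compact set $\{\mathcal H\le c\}$, the function $(c-\mathcal H)\,w$ has a positive maximum. At a maximizer $x$ we have $\mathcal H<c$ and $w>0$, so $x$ is an interior point different from $\bar x$. The gradient vanishes there, that is, $(c-\mathcal H)\nabla w=wz$. By (8), $Pq=\lambda z$ for some $\lambda>0$, and hence

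$$
\|P^{1/2}q\|^2=q^\top Pq=\lambda\,z^\top q\le0 .
$$

It follows that $\lambda z=Pq=0$, which contradicts $x\ne\bar x$. $\blacksquare$

**Remark 3.** Inequality (7) is the power balance of [4], and $f$ equals $\mathcal M(s)-\mathcal M(\bar s)$ in the notation used there. The two proofs differ in how they determine the sign of $z^\top f$. In [4] it comes from monotonicity of $\mathcal M$, which requires the Jacobian inequality along whole segments and so rests on the convexity of $S$.

That convexity is a global theorem of Legendre duality [11, Thm. 26.5], and it does not follow from positivity of the Hessian alone. To adapt an example from [11, §26], the function $x_1^2/(4x_2)+x_2^2/2$ has positive definite Hessian on the half-plane $x_2>0$, but its gradient has the nonconvex range $\{s_2>-s_1^2\}$.

The proof above needs the Jacobian inequality only at the maximizer. It inverts neither $\nabla H$ nor $\nabla^2H$, so singular Hessians and non-surjective gradients need no separate treatment.

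**Remark 4.** Although [4] works with smooth data, Proposition 2 remains true when $H$ is only $C^1$. In that case one can return to the segment argument behind [4] and prove directly what it needs. The first two paragraphs of the proof do not use $P$ and remain valid. Fix $x$, and hence $z$. For $0\le t<1$, the tangent inequality for $\mathcal H$ at $x$ gives

$$
\mathcal H(\xi)-tz^\top\xi\ \ge\ (1-t)\mathcal H(\xi)+t\big(\mathcal H(x)-z^\top x\big),\qquad\forall\xi\in\mathbb R^n .
$$

The left side is therefore radially unbounded in $\xi$, and at its minimizer $\nabla H(\xi)=\bar s+tz$. Thus $\varphi(t):=z^\top\big(\mathcal F(\bar s+tz)\bar s+G\bar u-tR^*z\big)$ is defined on $[0,1]$. We have $\varphi(0)=0$ by (3) and $\varphi'\le0$ by Assumption 2. Hence $z^\top f=\varphi(1)\le0$, and (7) gives (4).

The maximization in Proposition 2 takes place inside one sublevel set, so the result localizes. For $0<\rho\le\infty$, let $\mathcal X_\rho:=\{x\mid\mathcal H(x)<\rho\}$, with $\mathcal H$ given by (6). Any hypothesis on $A(x)$ below includes the existence of this derivative.

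**Corollary 5.** *Let Assumption 1 hold, and let $W$ be a constant symmetric matrix. In place of (2) and Assumption 2, suppose that*

$$
R(x)\ge R^*,\qquad A(x)+A(x)^\top-2R^*\le2W,\qquad\forall x\in\mathcal X_\rho. \tag{9}
$$

*Then, for all $x\in\mathcal X_\rho$ and all $u$,*

$$
\dot{\mathcal H}\le(u-\bar u)^\top(y-\bar y)+z^\top Wz,\qquad z=\nabla H(x)-\bar s .
$$

**Proof.** Replace $R^*$ by $R^*+W$ in the definitions of $f$ and $q$. The right side of (7) gains the term $z^\top Wz$, and $z^\top q\le0$ holds on $\mathcal X_\rho\setminus\{\bar x\}$ by (9). If $w(x_0)>0$ for some $x_0\in\mathcal X_\rho$, choose $c$ with $\mathcal H(x_0)<c<\rho$. The maximizer then lies in $\mathcal X_\rho$, and the same contradiction follows. $\blacksquare$

### 3.2. Stability of the forced equilibria

The global stability statement in [4, Prop. 5] assumes that $H$ is strongly convex. Strict convexity is enough, since it already makes the sublevel sets of $\mathcal H$ compact. This compactness is a standard fact; compare [2, Prop. 2].

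**Proposition 6.** *Let Assumption 1 hold, and let (9) hold with $W=-\epsilon I_n$ for some $\epsilon>0$. Then $\bar x$ is an asymptotically stable equilibrium of (1) with $u=\bar u$, and its region of attraction contains $\mathcal X_\rho$. If $\rho=\infty$, it is globally asymptotically stable.*

**Proof.** Corollary 5 gives $\dot{\mathcal H}\le-\epsilon\|z\|^2<0$ on $\mathcal X_\rho\setminus\{\bar x\}$. The function $\mathcal H$ is positive definite about $\bar x$, and each set $\{\mathcal H\le c\}$ with $0<c<\rho$ is compact and forward invariant. Lyapunov's theorem applies on each of these sets, and their union is $\mathcal X_\rho$. $\blacksquare$

### 3.3. Enforcing shifted passivity via output feedback

Another choice of $W$ measures the shortage of passivity at the output.

**Proposition 7** ([4, Prop. 7 and Rem. 8]). *Let Assumption 1 hold, and suppose that $A(x)+A(x)^\top-2R^*\le2\gamma GG^\top$ for all $x$ and some constant $\gamma\in\mathbb R$. Then*

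$$
\dot{\mathcal H}\le(u-\bar u)^\top(y-\bar y)+\gamma\|y-\bar y\|^2 .
$$

*In particular, the feedback $u=\bar u-K_P(y-\bar y)+v$ with $K_P\ge\gamma I_m$ gives $\dot{\mathcal H}\le v^\top(y-\bar y)$.*

**Proof.** Apply Corollary 5 with $\rho=\infty$ and $W=\gamma GG^\top$, and use $G^\top z=y-\bar y$. Substituting the feedback gives the second claim. $\blacksquare$

## 4. Application to Quadratic Affine Systems

The synchronous generator and the rigid body studied in [4] belong to the class

$$
H(x)=\tfrac12x^\top Qx,\qquad F(x)=F_0+\sum_{i=1}^nF_ix_i,\qquad R(x)=R_0, \tag{10}
$$

where $Q>0$, $R_0\ge0$ and the $F_i$ are constant. For this class the power balance alone proves [4, Prop. 9], together with its converse for the storage function (6).

**Proposition 8.** *For system (1) with (10), let $B:=\sum_{i=1}^nF_iQ\bar x\,e_i^\top Q^{-1}$, where $e_i$ is the $i$-th standard basis vector. The function (6) satisfies (4) for all $x$ and $u$ if and only if $B+B^\top-2R_0\le0$.*

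**Proof.** Take $R^*=R_0$, so that (7) is an equality. By (3) and $x-\bar x=Q^{-1}z$,

$$
f=\big(F(x)-F(\bar x)\big)Q\bar x-R_0z=(B-R_0)z .
$$

Thus (4) is equivalent to $z^\top(B-R_0)z\le0$, and $z$ ranges over all of $\mathbb R^n$. $\blacksquare$

## 5. Conclusion

For pH systems with constant input matrix and strictly convex $C^2$ Hamiltonian, we have derived shifted passivity from the Jacobian condition of [4] by one maximization in the state space. Legendre duality, the convexity of the co-energy domain and the theory of monotone maps are not needed. When the condition holds with a uniform margin on a sublevel set of the shifted Hamiltonian, the same argument places that set in the region of attraction of the forced equilibrium.
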